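# Least Squares Realization of Order at Least Five from Long Records Has No Exact Semidefinite Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The globally optimal least squares (LS) realization of a scalar data record can be computed from a multiparameter eigenvalue problem. We ask whether the problem can also be convexified: can the models be lifted into one fixed spectrahedron, on which the squared misfit becomes an affine objective whose minimum is correct for all data? This is possible for first-order models and for unstructured low-rank approximation. We prove that it is impossible, *whatever the size of the semidefinite program*, for every order $n\ge5$ and record length $N\ge 2n+C$, where $C$ is an absolute constant. The result extends to $n=4$ if $N$ is also even. We prove the same for $H_2$-optimal reduction of single-input single-output models of order at most $2n+24$ to order $n\ge6$. No complexity assumption is used. The proof uses the double-filter structure of the optimal misfit to construct data for which the objective function, magnified near its global minimum, tends to the Motzkin polynomial.

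*Key words:* Least squares realization; $H_2$ model reduction; Semidefinite programming; Sums of squares; Global optimization.

## 1 Introduction

De Moor [6] and Lagauw, Vanpoucke and De Moor [14] solve the *least squares (LS) realization problem* exactly, by enumerating the eigentuples of a multiparameter eigenvalue problem (MEP). Many other non-convex problems in systems theory are solved without enumeration, by a lifting that turns them into a semidefinite program. We show that LS realization, in general, has no such lifting.

### 1.1 Problem formulation

A model of order $n$ is a vector $\theta=(a_1,\dots,a_n,\widehat y_0,\dots,\widehat y_{n-1})\in\Theta=\mathbb R^{2n}$. It generates the *model-compliant* sequence $\widehat y(\theta)\in\mathbb R^N$, $N>2n$, through

$$a(z)\widehat y_t=\widehat y_{t+n}+a_1\widehat y_{t+n-1}+\dots+a_n\widehat y_t=0,$$

where $z$ is the forward shift. The roots of $a$ are the *poles*. For data $y\in\mathbb R^N$, the LS realization problem asks for

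$$s(y)=\inf_{\theta\in\Theta}\|y-\widehat y(\theta)\|_2^2. \tag{1}$$

We also allow $N=\infty$. Then $\Theta$ is restricted to models with poles in the open unit disc, and $y$ ranges over the sequences generated by stable models of order at most $2n+24$. In this case (1) is single-input single-output *$H_2$ model reduction*.

**Definition 1.** A *semidefinite relaxation of size $m$* of (1) consists of

- a spectrahedron $\mathcal S$, that is, the set of positive semidefinite $m\times m$ matrices in some affine space,
- a point $Z_\theta\in\mathcal S$ for every model $\theta$,
- an affine function $c_y$ on the symmetric matrices for all data $y$,

such that $c_y(Z_\theta)=\|y-\widehat y(\theta)\|_2^2$. Its value is $\underline s(y)=\inf_{\mathcal S}c_y\le s(y)$. It is an *exact semidefinite formulation* if $\underline s(y)=s(y)$ for all $y$.

This is the usual notion of a formulation, see [4]. The maps $\theta\mapsto Z_\theta$ and $y\mapsto c_y$ need not be continuous or computable. Every fixed level of the moment hierarchy [15] in the variables $(a,\widehat y)$ is an example. Programs whose feasible set changes with the data, for instance because it encodes the optimality conditions, are outside the definition.

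For finite $N$, relaxations of the projected objective $\|y-P_ay\|_2^2$ are covered as well. Here $P_a$ is the orthogonal projector onto the sequences compliant with $a$. It suffices to append an unconstrained positive semidefinite block $Z'$, to lift $\theta$ to $Z'=[P_a,\,-\widehat y]^{\mathsf T}[P_a,\,-\widehat y]$, and to add $[y^{\mathsf T},1]Z'[y^{\mathsf T},1]^{\mathsf T}$ to the objective.

**Example 1.** Let $n=1$ and $v(\lambda)=(1,\lambda,\dots,\lambda^{N-1})^{\mathsf T}$. Take for $\mathcal S$ the positive semidefinite $N\times N$ Hankel matrices of trace one. Lift the pole $\lambda$ to $vv^{\mathsf T}/\|v\|^2$ and put $c_y(Z)=\|y\|^2-y^{\mathsf T}Zy$. This relaxation of the projected objective is exact, because the nonnegative univariate polynomial $(\|y\|^2-s(y))\|v(\lambda)\|^2-(y^{\mathsf T}v(\lambda))^2$ is a sum of squares.

### 1.2 Contributions and outline

Our results are as follows.

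1. There is an absolute constant $C$ such that (1) has no exact semidefinite formulation when $N\ge2n+C$ and either $n\ge5$, or $n=4$ and $N$ is even. Relaxations of bounded size cannot even be arbitrarily accurate (Theorem 1).
2. The same conclusions hold for $H_2$ model reduction to any order $n\ge6$ (Theorem 2).
3. In the range of item 1, the convex hull of the unit-norm model-compliant sequences, after closure, is not a projection of a spectrahedron (Corollary 1).

Section 2 states the theorems and reduces them to a question about sums of squares. Section 3 constructs data from weakly coupled modes and locates the global minimizer. Section 4 tunes these data to produce the Motzkin polynomial. Section 5 completes the proofs, and Section 6 lists the cases that remain open.

### 1.3 Background and literature overview

Exact methods for (1) work through its critical points. MEP formulations are given in [6,14], and in [12] for $H_2$ model reduction. Complex critical points are counted in [13,19]. We use the finite-length Walsh theorem of [14]: at a critical point of full order, the misfit is a signal filtered twice by the model polynomial.

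Convex approaches include the nuclear norm heuristic [9], low-rank inducing norms [11] and moment relaxations [15]. The relaxation of Cifuentes [5] is exact under a low-noise assumption. Without the Hankel structure there is an exact formulation for every rank, since the convex hull of the orthogonal projectors of a given rank is a spectrahedron [20].

Scheiderer [21] found the first convex semialgebraic sets that are not projections of spectrahedra. Later examples include the separable quantum states [7] and the copositive cones of size at least five [3]. We follow his strategy, in the elementary form given by Fawzi [7]: a formulation yields sums of squares of functions that are smooth at generic points, and magnification then yields sums of squares of polynomials. Lemmas 1, 2 and 4 below are versions of known facts [7,8,10,21], proved here for completeness.

The new difficulty is to find an obstruction inside (1). We can choose only the center $y$ of a squared distance. Yet the obstruction has to occur at the *global* minimizer, and for an *open set* of minimizing models. The Walsh structure allows one univariate correction per pole, which leads to functions resembling the separable-plus-quadratic polynomials of [1]. To our knowledge, no impossibility result for formulations of arbitrary size has been published for either problem.

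## 2 Relaxations and Sums of Squares

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $2n+C\le N<\infty$, and suppose that $n\ge5$, or that $n=4$ and $N$ is even. Then (1) has no exact semidefinite formulation. More precisely, for every $m$ there is an $\epsilon=\epsilon(m,N,n)>0$ such that every relaxation of size $m$ satisfies*

$$s(y)-\underline s(y)>\epsilon\|y\|_2^2\quad\text{for some }y\ne0.$$

**Theorem 2.** *The conclusions of Theorem 1 also hold for $N=\infty$ and every $n\ge6$, with data of order at most $2n+24$.*

Both theorems are proved in Section 5.

### 2.1 Finite certificates

Let $\Theta^\circ=\{\theta\in\Theta:a_n\ne0\}$, and define on it the *gap functions*

$$\Gamma_y(\theta)=\|y-\widehat y(\theta)\|^2-s(y)\ge0.$$

For a finite-dimensional space $U$ of real functions on $\Theta^\circ$, let $\Sigma(U)$ be the cone of sums of squares of elements of $U$. At most $\dim U$ squares are ever needed. We call $U$ a *finite certificate* for $(N,n)$ if $\Gamma_y\in\Sigma(U)$ for all $y$.

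**Lemma 1.** *For a relaxation of size $m$ there is a space $U$ with $\dim U\le m^2+1$ such that $\|y-\widehat y(\cdot)\|^2-\underline s(y)\in\Sigma(U)$ whenever $\underline s(y)$ is finite.*

PROOF. Let $U$ be spanned by $1$ and the entries of $\theta\mapsto Z_\theta^{1/2}$. The function $f=\|y-\widehat y(\cdot)\|^2-\underline s(y)$ lies in the finite-dimensional span of the products of two elements of $U$. The cone $\Sigma(U)$ is closed in this span, because the values of a sum of squares at suitable finitely many points bound its Gram matrix.

Suppose $f\notin\Sigma(U)$. Then some linear combination $\Lambda$ of point evaluations is nonnegative on $\Sigma(U)$ and negative at $f$. After adding a small positive multiple of one evaluation and rescaling, we have $\Lambda(1)=1$.

Apply $\Lambda$ entrywise to $\theta\mapsto Z_\theta$, and call the result $Z^*$. It is an affine combination of points of $\mathcal S$, and $v^{\mathsf T}Z^*v=\Lambda(\|Z_\theta^{1/2}v\|^2)\ge0$ for all $v$. Hence $Z^*\in\mathcal S$. But $c_y(Z^*)-\underline s(y)=\Lambda(f)<0$, a contradiction. ∎

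**Lemma 2.** *Let $f_{\nu,y}\in\Sigma(U_\nu)$ with $\dim U_\nu\le m$. Suppose that $f_{\nu,y}\to f_y$ pointwise as $\nu\to\infty$, and that $f_{\nu,y}(\theta)\le b(y)B(\theta)$ for positive functions $b,B$. Then there is a space $U$ with $\dim U\le m$ and $f_y\in\Sigma(U)$ for all $y$.*

PROOF. Dividing by $b$, we may assume $b=1$. The set $\{g\in U_\nu:g^2\le B\}$ is compact. Choose from it a basis of its span with maximal absolute determinant. By Cramer's rule, every element of the set has coordinates in $[-1,1]$.

Pad this basis with zeros to a map $w_\nu:\Theta^\circ\to\mathbb R^m$. Then $f_{\nu,y}=\|A_{\nu,y}w_\nu\|^2$ for $m\times m$ matrices $A_{\nu,y}$ with entries in $[-1,1]$. The bounded sequences $A_{\nu,y}$ and $w_\nu(\theta)$ all have limits along one free ultrafilter. The components of the limit $w$ span the required space. ∎

### 2.2 Decreasing the model order

**Lemma 3.** *If $(N+2,n+1)$ has a finite certificate, then so does $(N,n)$. This includes $N=\infty$.*

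PROOF. Put $y^R=(R,0,y_0,y_1,\dots)$ and let $R\to\infty$ through the integers. For $N=\infty$, this raises the order of the data by at most two.

Given $\theta\in\Theta^\circ$, extend $\widehat y=\widehat y(\theta)$ two steps backwards and set

$$\widehat y^{\,R}_t=\widehat y_{t-2}+(R-\widehat y_{-2})\lambda^t,\qquad \lambda=-\widehat y_{-1}/R+1/R^2 .$$

For $R\ge R(\theta)$, this sequence is generated by an admissible model $\theta^R$ of order $n+1$ with nonzero poles. Moreover, $\|\widehat y^{\,R}-(R,0,\widehat y)\|\to0$. Enlarge $R(\theta)$ so that this norm is at most one. Since $\Theta^\circ$ is dense, $\limsup s(y^R)\le s(y)$.

For the opposite inequality, take model-compliant sequences $x^R$ that are optimal for $y^R$ up to $o(1)$. Then $x^R-(R,0,0,\dots)$ is bounded. Along a subsequence attaining $\liminf s(y^R)$, we have $x^R_{t+2}\to x_t$ for each $t$.

The Hankel matrix of $x^R$ with $n+2$ columns has rank at most $n+1$. Its Schur complement

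$$\big[x^R_{i+j}-x^R_ix^R_j/x^R_0\big]_{i,j\ge1}$$

therefore has rank at most $n$. It converges entrywise to the Hankel matrix of $x$ with $n+1$ columns. Hence a nonzero polynomial of degree at most $n$ annihilates $x$.

For finite $N$, the kernel of the corresponding banded Toeplitz matrix depends continuously on this polynomial, so $x$ is a limit of model-compliant sequences. For $N=\infty$, the sequence $x$ is square summable, so its minimal polynomial is stable. In both cases $s(y)\le\|y-x\|^2\le\liminf s(y^R)$.

Thus $\Gamma_{y^R}(\theta^R)\to\Gamma_y(\theta)$. Pull the certificate back along $\theta\mapsto\theta^R$, setting all functions to zero where $R<R(\theta)$. The pulled-back gaps are at most $(\|y\|+\|\widehat y(\theta)\|+1)^2$, so Lemma 2 applies. ∎

### 2.3 Regularity

**Lemma 4.** *If a finite certificate exists, there is one whose functions are real analytic on an open dense subset of $\Theta^\circ$.*

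PROOF. Write $\Gamma_y(\theta)=w(\theta)^{\mathsf T}A_yw(\theta)$ with $A_y\succeq0$. Each $\Gamma_y$ is polynomial in $\theta$ for finite $N$. For $N=\infty$ it is rational without poles in $\Theta$, as the inner products involved are obtained from Stein equations.

By Hilbert's basis theorem, the set

$$\{(\theta,w):\theta\in\Theta^\circ,\ w^{\mathsf T}A_yw=\Gamma_y(\theta)\text{ for all }y\}$$

is semialgebraic. It projects onto $\Theta^\circ$. A surjective semialgebraic map has a semialgebraic section, and a semialgebraic function on an open set is analytic on an open dense subset [2,22]. The components of such a section span the new certificate. ∎

## 3 Weakly Coupled Modes

By Lemma 3, it is enough to treat three base cases, of orders four, five and six. In each, we superpose nearly orthogonal first-order problems that have very flat minima.

On a complexified real Hilbert space, $(f,g)$ denotes the bilinear form and $\langle f,g\rangle=(f,\bar g)$ the Hermitian one. For sequences, $f^{\mathsf T}g$ is bilinear.

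### 3.1 A single mode

Let $\mathcal H$ be $\ell^2$ or $L^2(0,T)$ with $T\le\infty$. Its *exponentials* are its elements of the form $(\lambda^t)_{t\ge0}$ or $e^{-\sigma\tau}$, respectively, with complex $\lambda$ or $\sigma$.

For $u=\alpha+\mathrm i\beta$ near zero, let $M(u)$ be the multiple of $(u^t)_{t\geq0}$, respectively of $e^{-\tau(1-u)/(1+u)}$, with $(M(u),M(u))=1$. The factor is holomorphic in $u$ and positive for real $u$. The Taylor coefficients $M^{[k]}$ at $u=0$ are linearly independent, and $(M^{[0]},M^{[1]})=0$. Let $\mathcal V$ be the real span of $M^{[0]},\dots,M^{[5]}$.

**Lemma 5.** *Let $\mathcal H$ be $\ell^2$ or $L^2(0,\infty)$ with $d\in\{4,6\}$, or let $\mathcal H=L^2(0,T)$ with $T$ sufficiently large and $d=6$. There is a $G\in\mathcal V$ with $\|G\|^2<3/2$ such that:*

1. *$(G,M(u))=1+O(u^d)$, and near zero, for some $c>0$,*
$$\Phi(u):=1-\frac{|(G,M(u))|^2}{\|M(u)\|^2}\ge c(\alpha^d+\beta^2);$$
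2. *$|(G,v)|<\|v\|$ for every exponential $v$ not proportional to $M(0)$.*

PROOF. In $\ell^2$ and $L^2(0,\infty)$, direct summation or integration gives

$$(M(u),M(v))=\frac{\sqrt{(1-u^2)(1-v^2)}}{1-uv}.$$

Hence $M(u)=\sqrt{1-u^2}\sum_ku^kL_k$ with $L_k$ orthonormal. These are the unit vectors and the Laguerre functions, respectively. Every exponential is proportional to some $M(u)$ with $|u|<1$.

Take $G=\sum_kg_kL_k$, where $g(u)=\sum_k g_ku^k$ equals $1+\frac12u^2$ for $d=4$ and $1+\frac12u^2+\frac38u^4$ for $d=6$. Then $\|G\|^2\le89/64$ and $\Phi(u)=1-|g(u)|^2(1-|u|^2)$. On the real axis, $\Phi$ equals

$$\tfrac34\alpha^4+\tfrac14\alpha^6\quad(d=4),\qquad \tfrac58\alpha^6+\tfrac{15}{64}\alpha^8+\tfrac9{64}\alpha^{10}\quad(d=6).$$

Since $g$ has nonnegative coefficients, $g(|u|)^2-|g(u)|^2\ge|u|^2-\operatorname{Re}u^2=2\beta^2$. Thus $\Phi(u)\ge\Phi(|u|)+2\beta^2(1-|u|^2)$, which gives both claims.

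For finite $T$, determine $G_T$ in the span of $L_0,\dots,L_5$ from $(G_T,M(u))=1+O(u^6)$. These six linear equations converge to the nonsingular system for $T=\infty$, so $G_T\to G$. Near zero, $\Phi_T\to\Phi$ with all derivatives. The function $\Phi_T$ is even in $\beta$, and it is $O(\alpha^6)$ for $\beta=0$. Claim 1 follows, on a neighborhood independent of $T$.

Suppose that claim 2 fails along a sequence $T\to\infty$, for unit vectors $v_T$ proportional to $e^{-\sigma_T\tau}$ on $(0,T)$. By claim 1, $\sigma_T$ stays away from $1$. Pass to a subsequence. Either $\sigma_T$ converges in the open right half-plane, which contradicts claim 2 for $T=\infty$, or $v_T\to0$ weakly in $L^2(0,\infty)$, which contradicts $|(G_T,v_T)|\ge1$. ∎

From now on, $T$ is a fixed finite number for which Lemma 5 holds.

### 3.2 Three arrangements of modes

Modes are indexed by a set $I\supseteq\{1,2,3,4\}$ with $n$ elements and an involution $i\mapsto\bar i$. A real mode has $\bar i=i$, and a complex mode has a conjugate partner. Put $\mu_i=|\{i,\bar i\}|$.

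Each mode has a space $\mathcal H_i$ and objects $M_i,\mathcal V_i,G_i,\Phi_i$ as above, shared with its partner. We take $d=4$ for $i=1$ and $d=6$ otherwise. When $\mathcal H_i$ is a function space, define

$$(E_if)_t=\gamma_i\zeta_i^{\,t}\sqrt\Delta\,f(t\Delta),\qquad0\le t<N, \tag{2}$$

with $\gamma_{\bar i}=\bar\gamma_i$ and $\zeta_{\bar i}=\bar\zeta_i$. The number $\delta$ below measures the coupling between the modes.

**(A)** *$n=4$, $N$ even, $I=\{1,2,3,4\}$.* Put $\Delta=T/N$ and $\delta=\sqrt\Delta$. Take $\mathcal H_1=\mathcal H_2=\ell^2$, with $(E_1f)_t=f_t$ and $(E_2f)_t=f_{N-1-t}$. Take $\mathcal H_3=\mathcal H_4=L^2(0,T)$, with $\zeta_3=1$, $\zeta_4=-1$ and $\gamma_i=\bar\zeta_i$. The poles will lie near $0,\infty,1,-1$.

**(B)** *$n=5$, $N$ finite, $I=\{1,2,3,4,\bar4\}$.* Proceed as in (A), but let $\zeta_4$ be a root of $\zeta^{N-3}=-1$ nearest to $\mathrm i$.

**(C)** *$n=6$, $N=\infty$, $I=\{1,2,3,\bar3,4,\bar4\}$.* Let $\delta=\Delta$ be small and take all $\mathcal H_i=L^2(0,\infty)$. With $\omega=e^{\mathrm i\pi/3}$, put

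$$(\zeta_1,\dots,\zeta_4)=(1,-1,\omega,\omega^2),\qquad(\gamma_1,\dots,\gamma_4)=(1,1,\bar\omega,\omega).$$

Choose numbers $\eta_i,\eta_i'$ of modulus less than $\delta^2$, conjugated by the involution. Define the geometric sequences

$$m_i(u)=(1+\eta_i)E_iM_i(u+\eta_i'),\qquad\widehat y^{\,0}=\sum_{i\in I}m_i(0).$$

In (A) and (B) we require $\eta_1'\eta_2'\ne0$, so that the poles of $\widehat y^{\,0}$ are finite and nonzero. Then $\widehat y^{\,0}=\widehat y(\theta^0)$ for a model $\theta^0\in\Theta^\circ$ with distinct poles. Since $\eta'$ moves the poles and $\eta$ the amplitudes, **these models $\theta^0$ fill a nonempty open subset of $\Theta^\circ$.**

All estimates below refer to $\delta\to0$. They are uniform in $\eta,\eta'$, and in $u,v$ from a fixed complex neighborhood of zero.

**Lemma 6.** *There are bilinear forms $\kappa_{ij}$, independent of $\delta$, such that*

$$m_i(u)^{\mathsf T}m_j(v)=\mathbf 1_{j=\bar i}\,(M_i(u),M_i(v))+\delta\,\kappa_{ij}(M_i(u),M_j(v))+O(\delta^2). \tag{3}$$

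*For distinct $i,j\in\{1,2,3,4\}$, put*

$$K_{ij}=\sum_{i'\in\{i,\bar i\}}\ \sum_{j'\in\{j,\bar j\}}\kappa_{i'j'}(M_i^{[1]},M_j^{[1]}).$$

*These numbers are the off-diagonal entries of a positive semidefinite quadratic form $Q$ of rank two on $\mathbb R^4$. Its kernel is given by $\alpha_i=\ell_i(\alpha_1,\alpha_2)$, where the linear forms $\ell_1=\alpha_1$, $\ell_2=\alpha_2$, $\ell_3$, $\ell_4$ are pairwise independent.*

PROOF. All products in (3) are geometric sums. In a function space, $M^{[1]}$ is a nonzero affine function times $e^{-\tau}$, and it is orthogonal to $e^{-\tau}$. Its only zero is therefore interior. Thus $b_1=M^{[1]}(0)\ne0$, and in $L^2(0,T)$ also $b_2=M^{[1]}(T)\neq0$.

*Arrangements (A) and (B).* Products between two modes of type (2) differ from the leading term by $O(\Delta)=O(\delta^2)$. For modes 1 and 2, the truncation errors and the mutual product are exponentially small. So the corresponding forms $\kappa_{ij}$ vanish. For a mode $j$ of type (2), the identity $\zeta_j^{N-3}=\pm1$ gives

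$$\kappa_{1j}(f,g)=g(0)\sum_tf_t\zeta_j^{\,t-1},\qquad\kappa_{2j}(f,g)=\pm\, g(T)\sum_tf_t\zeta_j^{\,1-t}.$$

The sign is positive for $j=3$ and negative otherwise. In (B), $\zeta_4=\mathrm i+O(\delta^2)$ is replaced by $\mathrm i$ in these formulas.

Since $M_1^{[1]}=M_2^{[1]}$ is the unit vector at $t=1$, we obtain

$$K_{12}=K_{34}=0,\quad K_{13}=b_1,\quad K_{14}=\mu_4b_1,\quad K_{23}=b_2,\quad K_{24}=-\mu_4b_2.$$

Take

$$Q=(b_1\alpha_1+\alpha_3+\mu_4\alpha_4)^2+(b_2\alpha_2+\alpha_3-\mu_4\alpha_4)^2 .$$

Then $\ell_3$ and $\ell_4$ are nonzero multiples of $b_1\alpha_1+b_2\alpha_2$ and $b_1\alpha_1-b_2\alpha_2$.

*Arrangement (C).* Here $\kappa_{i\bar i}(f,g)=\frac12f(0)g(0)$, and for $j\ne\bar i$,

$$\kappa_{ij}(f,g)=\frac{\gamma_i\gamma_j}{1-\zeta_i\zeta_j}\,f(0)g(0).$$

This gives $(K_{12},K_{13},K_{14},K_{23},K_{24},K_{34})=b_1^2(\frac12,2,0,0,2,-1)$. Take

$$Q=b_1^2\left[(\alpha_1+\alpha_2+\alpha_3+\alpha_4)^2+\tfrac12(\alpha_1-\alpha_2+2\alpha_3-2\alpha_4)^2\right].$$

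Then $\ell_3=-(3\alpha_1+\alpha_2)/4$ and $\ell_4=-(\alpha_1+3\alpha_2)/4$. ∎

### 3.3 Data with a prescribed critical point

Let $\Pi$ be the orthogonal projector onto the complement of the Taylor coefficients $m_i^{[0]},m_i^{[1]}$, $i\in I$. These coefficients span the sequences annihilated by $a(z)^2$, where $a$ is the polynomial of $\theta^0$. The range of $\Pi$ is therefore the space of doubly filtered signals in [14, Theorem 1].

Let $\widetilde E_i$ be the linear map that sends $M_i^{[k]}$ to $m_i^{[k]}$ for $0\le k\le5$. Let $D_{ik}\in\mathcal V_i$ satisfy $(D_{ik},M_i(u))=u^k+O(u^6)$. For real parameters $q=(q_{ik})$ with $2\le k\le5$ and $q_{\bar ik}=q_{ik}$, define

$$y(q)=\widehat y^{\,0}+\Pi\sum_{i\in I}\widetilde E_iW_i,\qquad W_i=G_i-M_i(0)-\frac{\delta}{2\mu_i}\sum_{k=2}^5q_{ik}D_{ik}. \tag{4}$$

These data are real, and $\theta^0$ is a critical point of (1) for every $q$. In (C), the data have six poles of multiplicity at most six, so their order is at most $36=2n+24$.

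For $u=(u_i)_{i\in I}$ with $u_{\bar i}=\bar u_i$, let $J(u;q)$ be the squared distance from $y(q)$ to the span of the $m_i(u_i)$. Put $F(u;q)=J(u;q)-J(0;q)$. Write $u_i=\alpha_i+\mathrm i\beta_i$ for $1\le i\le4$, where $\beta_i$ is present only for complex modes. Both $F$ and its gradient vanish at $u=0$.

**Lemma 7.** *The function $F$ extends holomorphically in $(\alpha,\beta,q)$. Uniformly for $(\alpha,\beta)$ near zero and bounded $q$,*

$$F=\sum_{i=1}^4\mu_i\Phi_i(u_i)+\delta F_1(\alpha,\beta;q)+O(\delta^2),$$

*where $F_1$ does not depend on $\delta$ and*

$$F_1(\alpha,0;q)=\varphi(\alpha)+\sum_{i=1}^4\sum_{k=2}^5q_{ik}\chi_{ik}(\alpha_i),\qquad\chi_{ik}(x)=x^k+O(x^{k+1}).$$

*The quadratic part of $\varphi$ has the same mixed terms as $Q$.*

PROOF. By Cauchy's estimates, (3) can be differentiated in $u$ and $v$. Each $W_i$ is orthogonal to $M_i^{[0]}$ and $M_i^{[1]}$. Solving the normal equations for $\Pi$ therefore gives $y(q)=\sum_i\widetilde E_i\widetilde G_i$ with

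$$\widetilde G_i=G_i+\delta\Big(V_i-\frac1{2\mu_i}\sum_kq_{ik}D_{ik}\Big)+O(\delta^2), \tag{5}$$

where $V_i$ is independent of $\delta$ and $q$.

Put $R_i=\widetilde G_i-c_iM_i(u_i)$. As a quadratic polynomial in the amplitudes $c_i$, the squared misfit is

$$\sum_i(R_i,R_{\bar i})+\delta\sum_{i,j}\kappa_{ij}(R_i,R_j)+O(\delta^2).$$

The first sum has a nondegenerate stationary point at

$$c_i=\frac{(\widetilde G_i,M_i(u_{\bar i}))}{(M_i(u_i),M_i(u_{\bar i}))}.$$

Substituting this point gives $J$ up to $O(\delta^2)$, and all expressions involved are holomorphic.

By (5), the first sum contributes a constant, the function $\sum_{i\le4}\mu_i\Phi_i$, and terms of order $\delta$ that each involve one mode or conjugate pair. For $\beta=0$, the coefficient of $\delta q_{ik}$ is, apart from a constant,

$$\chi_{ik}=(D_{ik},M_i(\alpha_i))\,(G_i,M_i(\alpha_i)).$$

In the second sum we may replace $\widetilde G_i$ by $G_i$. For $\beta=0$ we then have $R_i=G_i-(G_i,M_i(\alpha_i))M_i(\alpha_i)$, whose derivative at zero is $-M_i^{[1]}$. The mixed quadratic terms are thus $\sum_{i\ne j}K_{ij}\alpha_i\alpha_j$. ∎

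### 3.4 Global optimality

We now exclude all distant models. The argument is of the concentration-compactness type [16].

**Lemma 8.** *Fix a neighborhood $\Omega$ of $u=0$ and a bounded set of parameters $q$. For small $\delta$, every model that fits $y(q)$ at least as well as $\theta^0$ has the poles of the sequences $m_i(u_i)$ for some $u\in\Omega$.*

PROOF. Take any sequence of instances with $\delta\to0$, and models with outputs $x$ such that $\|y-x\|\le\|y-\widehat y^{\,0}\|$. It suffices to prove that $u\to0$ along a subsequence. Put $e_i=\|G_i\|^2-1<1/2$. By (3) and (5),

$$y=\sum_iE_iG_i+o(1),\qquad\|y-\widehat y^{\,0}\|^2\to\sum_ie_i.$$

*Limits.* Call $\phi\in\mathcal H_i$ a test element if it is a finitely supported sequence, or a smooth function with compact support in the open interval. Riemann sums and summation by parts give

$$\langle E_jf,E_i\phi\rangle\to\mathbf 1_{i=j}\langle f,\phi\rangle$$

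whenever $\phi$ is a test element and $f$ is a test element or lies in $\mathcal V_j$.

Since $x$ is bounded, a diagonal argument gives $f_i\in\mathcal H_i$ such that $\langle x,E_i\phi\rangle\to\langle f_i,\phi\rangle$ for all test elements. Insert $w=\sum_iE_i\phi_i$ in $\|y-x\|^2\ge2\operatorname{Re}\langle y-x,w\rangle-\|w\|^2$. Taking the limit, and then the supremum over the $\phi_i$, gives

$$\sum_{i\in I}\|G_i-f_i\|^2\le\sum_{i\in I}e_i. \tag{6}$$

*Assignment of poles.* For a mode of type (2), write each pole as $\lambda=\zeta_i(1-\Delta\sigma)$. We may assume that $\sigma$ converges or tends to infinity. In the first case, assign the pole to mode $i$.

Up to a nonzero scalar, the adjoint of $z-\lambda$ acts on $E_i\phi$ by replacing $\phi$ with

$$\frac1{1+|\sigma|}\left(\frac{\phi(\tau-\Delta)-\phi(\tau)}\Delta+\bar\sigma\phi(\tau)\right).$$

Along a subsequence, this operator tends to a nonzero multiple of $-\partial_\tau+\lim\bar\sigma$ for an assigned pole, and of the identity otherwise. Since $\langle a(z)x,E_i\phi\rangle=0$, the limit $f_i$ solves $\prod(\partial_\tau+\lim\sigma)f_i=0$, where the product runs over the assigned poles.

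In (A) and (B), $f_1$ is the entrywise limit of $x$. We may assume that all poles converge on the Riemann sphere. Then $f_1$ is annihilated by the limit of $\prod(z-\lambda)/(1+|\lambda|)$. As $f_1\in\ell^2$, only the poles with limit in the open unit disc are needed. Assign these to mode 1. By time reversal, assign to mode 2 the poles with limit outside the closed unit disc, including infinity.

*Counting.* No pole is assigned twice. If mode $i$ receives $n_i$ poles, then $\sum_in_i\le n=|I|$. We claim that

$$\|G_i-f_i\|^2-e_i\ge(1-n_i)/2. \tag{7}$$

For $n_i=0$ we have $f_i=0$, and the left side is $1$. For $n_i\ge2$, the left side exceeds $-1/2$. For $n_i=1$, the limit $f_i$ is a multiple of an exponential. Lemma 5 then gives (7), with equality only if $f_i=M_i(0)$.

The right sides of (7) have a nonnegative sum, so (6) forces equality for every $i$. Hence every mode receives exactly one pole, and its coordinate $u_i$ tends to zero. The assignment commutes with conjugation, so $u_{\bar i}=\bar u_i$. ∎

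Consequently, for small $\Omega$ and $\delta$,

$$s(y(q))=J(0;q)+\inf_{u\in\Omega}F(u;q). \tag{8}$$

In (A) and (B), the points with $u_2=-\eta_2'$ correspond to an infinite pole. By continuity, they do not affect the infimum.

## 4 The Motzkin Polynomial at the Global Minimum

For $c_1,c_2>0$, let

$$P(X,Y)=c_1X^4+c_2Y^6+\frac{X^2}{c_1c_2}-3X^2Y^2. \tag{9}$$

This is a rescaled affine chart of Motzkin's form [17]. It is nonnegative by the arithmetic-geometric mean inequality.

It is not a sum of squares of polynomials. Indeed, by the Newton polygon, only the monomials $X,X^2,XY,Y^3$ could occur in the polynomials being squared. The coefficient of $X^2Y^2$ would then be nonnegative.

**Theorem 3.** *In each of the arrangements (A), (B) and (C), the following holds for all sufficiently small $\delta$ and every model $\theta^0$ of Section 3.2. There are data $y_\varepsilon$ and models $\theta_\varepsilon(\xi_1,\xi_2)$, real analytic in $(\varepsilon,\xi_1,\xi_2)$ near zero, with $\theta_0(0,0)=\theta^0$ and*

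$$\varepsilon^{-12}\,\Gamma_{y_\varepsilon}\big(\theta_\varepsilon(\varepsilon^3X,\varepsilon^2Y)\big)\longrightarrow P(X,Y)\qquad(\varepsilon\to0),$$

*uniformly on bounded sets, for some $c_1,c_2>0$.*

PROOF. *Step 1: elimination of $\beta$.* Each $\Phi_i$ is even in $\beta_i$, with a positive second derivative at zero. On a neighborhood independent of $\delta$, the function $F$ is therefore strictly convex in $\beta$. By the implicit function theorem, its minimizer $\beta(\alpha;q)$ is holomorphic, is $O(\delta)$, and vanishes at $\alpha=0$. Substituting it changes $F(\alpha,0;q)$ by $O(\delta^2)$.

Introduce one more parameter $q_0$ through the change of coordinates

$$\alpha=(\xi_1+\delta q_0\xi_2,\ \xi_2,\ \xi_3,\ \xi_4),$$

and write $p=(q_0,q)$. By Lemma 7, the reduced function is

$$\widetilde F(\xi;p)=\sum_{i=1}^4\mu_i\Phi_i(\xi_i)+\delta f_\delta(\xi;p), \tag{10}$$

where $f_\delta=f_0+O(\delta)$ on a complex neighborhood, and

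$$f_0=\varphi(\xi)+\sum_{i,k}q_{ik}\chi_{ik}(\xi_i)+q_0\,\xi_2\Phi_1'(\xi_1).$$

Both $f_\delta$ and $f_0$ vanish at $\xi=0$, together with their gradients.

*Step 2: elimination of $\xi_3,\xi_4$.* Choose values $q_{i2}^*$ for which the quadratic part of $f_0$ equals $Q$. The form $Q$ is positive definite in $(\xi_3,\xi_4)$. For $q_{i2}$ near $q_{i2}^*$ and small $\delta\ge0$, the minimum of $f_\delta$ over $(\xi_3,\xi_4)$ near zero is thus attained at an analytic function $\psi_\delta(\xi_1,\xi_2;p)$. Denote the minimal value by $h_\delta(\xi_1,\xi_2;p)$.

For $\delta=0$ and $q_{i2}=q_{i2}^*$, the linear part of $\psi_0$ is $(\ell_3,\ell_4)$, and the quadratic part of $h_0$ is zero. Since $f_0$ is stationary in the eliminated variables, we also have

$$\frac{\partial h_0}{\partial q_{ik}}=\ell_i^{\,k}+O(|\xi|^{k+1}),\qquad\frac{\partial h_0}{\partial q_0}=3\xi_1^3\xi_2+O(|\xi|^5). \tag{11}$$

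*Step 3: tuning.* Give $\xi_1$ we weight 3 and $\xi_2$ the weight 2. Apart from $\xi_1^4$ and $\xi_2^6$, there are fourteen monomials of degree at least two and weight at most twelve. Table 1 matches them with fourteen parameters. The other parameters are fixed: $q_{12}=q_{12}^*$ and $q_{14}=q_{15}=0$.

**Table 1.** Controlled monomials and their parameters.

| Degree $k$ | Monomials $\xi_1^l\xi_2^{k-l}$ | Parameters |
|---|---|---|
| 2 | $l=0,1,2$ | $q_{22},q_{32},q_{42}$ |
| 3 | $l=0,1,2,3$ | $q_{23},q_{33},q_{43},q_{13}$ |
| 4 | $l=0,1,2,3$ | $q_{24},q_{34},q_{44},q_0$ |
| 5 | $l=0,1,2$ | $q_{25},q_{35},q_{45}$ |

Let $H_\delta(p)\in\mathbb R^{14}$ collect the coefficients of these monomials in $h_\delta$. By (11), the Jacobian of $H_0$ at $q_{i2}=q_{i2}^*$ is block triangular with respect to the degree. Its diagonal blocks do not depend on the remaining parameters.

These blocks are invertible. For $i=2,3,4$, the form $\ell_i$ is a nonzero multiple of $\xi_2+t_i\xi_1$, and the $t_i$ are distinct by Lemma 6. The coefficients with $l=0,1,2$ thus form a scaled Vandermonde matrix. Within their blocks, $q_{13}$ and $q_0$ affect only the coefficient with $l=3$.

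Solving successively in degrees three, four and five, we obtain a point $p^*$ with $H_0(p^*)=0$ and an invertible Jacobian. Near $p^*$ we have $H_\delta\to H_0$ in $C^1$. For small $\delta$, the map $H_\delta$ therefore has a nondegenerate zero $p_\delta$ near $p^*$.

Restrict $\widetilde F(\cdot\,;p_\delta)$ to the surface $(\xi_3,\xi_4)=\psi_\delta$. Let $c_1$ and $c_2$ be the coefficients of $\xi_1^4$ and $\xi_2^6$. They are positive for small $\delta$, by (10) and Lemma 5.

Now fix $\delta$. For small $\varepsilon$, the inverse function theorem gives an analytic curve $p(\varepsilon)$ with $p(0)=p_\delta$ such that

$$\delta h_\delta=\frac{\varepsilon^6}{c_1c_2}\xi_1^2-3\varepsilon^2\xi_1^2\xi_2^2+\delta r. \tag{12}$$

Here $r$ contains only $\xi_1^4$, $\xi_2^6$ and monomials of weight greater than twelve.

Let $y_\varepsilon$ be the data (4) for $p(\varepsilon)$. Let $\theta_\varepsilon(\xi_1,\xi_2)$ be the model whose poles are given by the point $(\xi_1,\xi_2,\psi_\delta)$ and the eliminated $\beta$, and whose amplitudes are optimal. These families are analytic near zero, and $\theta_0(0,0)=\theta^0$.

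*Step 4: the global minimum.* Put

$$\rho=(\xi_1^4+\xi_2^6)^{1/12},\qquad w=(\xi_3,\xi_4)-\psi_\delta .$$

Near $\xi=0$ we have $|r|\le C'\rho^{12}$ and $f_\delta\ge h_\delta+c'|w|^2$. The neighborhood and the positive constants can be chosen independently of $\delta$ and $\varepsilon$, because $f_\delta\to f_0$ and $p$ stays near $p^*$. If $\delta$ was chosen small enough, then (10), (12) and Lemma 5 give

$$\widetilde F\ge c''(\rho^{12}+\delta|w|^2)-3\varepsilon^2\rho^{10}$$

with $c''>0$. For fixed $\delta$, every point with $\widetilde F\le0$ thus satisfies $\rho=O(\varepsilon)$ and $w=O(\varepsilon^6)$.

Take $\xi_1=\varepsilon^3X$ and $\xi_2=\varepsilon^2Y$ with $X,Y$ bounded, and let $w=O(\varepsilon^6)$. Then $\xi_3$ and $\xi_4$ equal fixed multiples of $\varepsilon^2Y$, up to $o(\varepsilon^2)$. From (10) and (12),

$$\widetilde F=\varepsilon^{12}\big(P(X,Y)+o(1)\big)+\delta(f_\delta-h_\delta). \tag{13}$$

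Both $P$ and $f_\delta-h_\delta$ are nonnegative, and $\widetilde F(0)=0$. Hence the infimum of $\widetilde F$ over the neighborhood is $o(\varepsilon^{12})$. By (8), the global optimal value satisfies $s(y_\varepsilon)=J(0;q)+o(\varepsilon^{12})$.

On the surface $w=0$, the last term of (13) vanishes. This gives the asserted limit. ∎

## 5 Nonexistence of Exact Formulations

**Lemma 9.** *In the arrangements (A), (B) and (C) with $\delta$ sufficiently small, $(N,n)$ has no finite certificate.*

PROOF. Suppose that $U$ is a certificate as in Lemma 4. The models $\theta^0$ fill an open set. We can therefore choose $\theta^0$ so that the functions of $U$ are analytic near a closed ball $B$ centered at $\theta^0$.

With the data of Theorem 3, write

$$\Gamma_{y_\varepsilon}=\sum_{l=1}^{\dim U}g_{l,\varepsilon}^2,\qquad g_{l,\varepsilon}\in U.$$

The left side is bounded on $B$, uniformly in $\varepsilon$. All norms on the finite-dimensional space $U|_B$ are equivalent. Hence the functions $g_{l,\varepsilon}\circ\theta_\varepsilon$ have uniformly bounded fourth derivatives near zero.

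By Taylor's formula, for $|X|,|Y|\le1$,

$$\varepsilon^{-6}g_{l,\varepsilon}\big(\theta_\varepsilon(\varepsilon^3X,\varepsilon^2Y)\big)=\pi_{l,\varepsilon}(X,Y)+O(\varepsilon^2),$$

where $\pi_{l,\varepsilon}$ is a polynomial of degree at most three. By Theorem 3, the squares of the left sides have a sum that tends to $P$. The polynomials $\pi_{l,\varepsilon}$ are thus bounded, and they converge along a subsequence to polynomials $\pi_l$. Then $P=\sum_l\pi_l^2$, which is impossible. ∎

**Proof of Theorems 1 and 2.** In (A) and (B) we have $\delta=\sqrt{T/N}$. By Lemma 9, there is an absolute constant $N_0$ such that none of the following has a finite certificate:

- $(N,4)$ for even $N\ge N_0$;
- $(N,5)$ for finite $N\ge N_0$;
- $(\infty,6)$.

Repeated use of Lemma 3 excludes a finite certificate for all pairs in Theorems 1 and 2, with $C=N_0$.

Suppose that, for one such pair and some $m$, there are relaxations of size $m$ with values $\underline s_\nu$ satisfying

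$$s(y)-\underline s_\nu(y)\le\|y\|^2/\nu\qquad\text{for all }y\ne0 .$$

The functions $\|y-\widehat y(\cdot)\|^2-\underline s_\nu(y)$ converge to $\Gamma_y$. They are bounded by $3(1+\|y\|^2)(1+\|\widehat y(\theta)\|^2)$. Lemmas 1 and 2 give a finite-dimensional space $U$ with $\Gamma_y\in\Sigma(U)$ for all $y\ne0$. Adjoining the function $\|\widehat y(\cdot)\|$ covers $y=0$. This is a finite certificate, a contradiction. ∎

One consequence makes no reference to a lifting of the models. Call a set *semidefinite representable* if it is a linear image of a spectrahedron. For finite $N$, let $\mathcal K$ be the closed convex hull of the model-compliant sequences of unit norm. Its support function is the norm of the optimal fit,

$$\|y\|_{(n)}=\sqrt{\|y\|_2^2-s(y)}.$$

**Corollary 1.** *For $(N,n)$ as in Theorem 1, neither $\mathcal K$ nor the epigraph of the convex function $\|\cdot\|_{(n)}$ is semidefinite representable.*

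PROOF. Conic hulls and dual cones of semidefinite representable sets are semidefinite representable [18]. In either case, the cone $\{(x,r):r\ge0,\ x\in r\mathcal K\}$ would therefore be representable. So would the set

$$\{(x,t):\ x\in r\mathcal K\text{ and }r^2\le t\text{ for some }r\ge0\}.$$

This set contains $(\widehat y(\theta),\|\widehat y(\theta)\|^2)$ for every $\theta$. The affine function $\|y\|^2-2y^{\mathsf T}x+t$ equals the squared misfit at these points. Its minimum over the set is

$$\min_{r\ge0}\big(\|y\|^2-2r\|y\|_{(n)}+r^2\big)=s(y).$$

This is an exact semidefinite formulation, contrary to Theorem 1. ∎

## 6 Conclusions and Future Work

LS realization has an exact solution as an eigenvalue problem for every order [6,14]. We have shown that, from order five on and for $N\ge2n+C$, it has no exact semidefinite formulation of any size. Order four is included for even $N$, and $H_2$ model reduction has the same obstruction from order six on. These statements hold for each fixed order, so they are independent of questions of computational complexity.

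Several cases remain open. For finite records, we do not settle the orders two and three, order four with odd $N$, or records with $N<2n+C$. For $H_2$ model reduction, Theorem 2 says nothing about orders below six. Our construction needs four independently adjustable modes, one for each coefficient of a binary cubic in Table 1, so lower orders call for a different argument. The constant $C$ comes from compactness, and we have no explicit value for it.

Finally, Theorems 1 and 2 force the size of a relaxation to grow as its worst-case error tends to zero. Determining the rate of this growth would show how closely convex methods can approach the exact eigenvalue solution.
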